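# A Short Proof of the K-L Error Expansion for Transfer Quantities in Multi-Source Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling source samples with a small target sample lowers the variance of a learned model and raises its bias. Zhang et al. [1] quantify this trade-off by expanding the expected K-L divergence of the pooled maximum likelihood estimator, and they choose transfer quantities by minimizing the expansion. Their derivation passes through Sanov's theorem, a Lagrange multiplier calculation and a central limit theorem. We give a short proof that needs none of these. Whenever the pooled empirical distribution is close to the target distribution, the K-L loss is within a factor $1\pm\varepsilon$ of a quadratic form in one sample mean. The expectation of that form is the expansion. A single argument covers every dimension and every number of sources, and its remainder is uniform in the transfer quantities. We also make the regularity conditions explicit and show by example why they are needed.

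## 1 Introduction

When labeled target data are scarce, a common remedy is to train jointly on samples from related source tasks. More source data need not help, because the sources pull the estimate away from the target. The main theorem of Zhang et al. [1, Theorem 7] describes the balance. With $d$ parameters, $N_0$ target samples and $s$ transferred samples, the expected Kullback–Leibler (K-L) error of the maximum likelihood estimator (MLE) is

$$
\frac d2\left(\frac1{N_0+s}+\frac{s^2}{(N_0+s)^2}\,t\right)+o\!\left(\frac1{N_0+s}\right),
$$

where $t$ measures the discrepancy between the sources and the target.

This looks like the variance plus the squared bias of a sample mean, yet it was derived from the limiting distribution of a nonlinear estimator. It is natural to ask: *can the expansion be read directly from a sample mean?*

In this work we show that it can. Let $Z$ be the pooled average of the score at the target parameter, and let $J$ be the Fisher information. We compare the loss with $\frac12Z^TJ^{-1}Z$ sample by sample. The comparison has a small *relative* error, so we can take its expectation without knowing the distribution or the moments of the MLE. The contributions are the following.

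a) We prove the expansion from two short lemmas and one mean-and-variance calculation (Appendix C.1). Beyond basic calculus and probability, we use only the inequalities of Pinsker and Hoeffding.

b) We obtain a remainder that is uniform in the transfer quantities, which justifies minimizing the leading term.

c) We state the regularity conditions, which [1] leaves partly unspecified, and identify exactly what is required of large losses. The proof also extends to continuous sample spaces.

**Table 1: Tools used by different approaches to the risk of the MLE.**

| Approach | Central limit theorem | Maximizer of the expected pooled log-likelihood | Control of atypical samples |
|---|---|---|---|
| Zhang et al. [1] | used | used | Sanov's theorem |
| General theory of Spokoiny [7] | not used | used | exponential moments, chaining |
| This work | not used | not used | Hoeffding's inequality, plus truncation if the alphabet is infinite |

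## 2 Related Work

Two lines of research are relevant. The first is the asymptotic theory of transfer learning. It includes the $\chi^2$ analysis of Tong et al. [3], the theorem of [1] that we reprove, and its weighted sequel [2], which retains the reduction through Sanov's theorem. The second is classical likelihood theory. Our argument is closest to Cramér's linearization of the likelihood equation [4] and to Birch's treatment of the MLE as a function of the empirical distribution [5]. Appendix B gives a fuller comparison and credits the individual devices.

## 3 Problem Formulation

Let $\{P_\theta:\theta\in\Omega\}$, with $\Omega\subseteq\mathbb R^d$, be a family of distributions on a finite or countable alphabet $\mathcal X$. The target task supplies $N_0$ samples from $P_0\triangleq P_{\theta_0}$. For $i=1,\dots,K$, source task $i$ has $N_i$ samples from $P_{\theta_i}$, of which a prescribed number $n_i\le N_i$ are transferred. All samples are independent. Put

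$$
n_0=N_0,\qquad s=\sum_{i=1}^Kn_i,\qquad n=N_0+s,\qquad r=\max_i|\theta_i-\theta_0|.
$$

Here $|\cdot|$ is the Euclidean norm for vectors and the operator norm for matrices. We write $Pf=\sum_xP(x)f(x)$, and $\hat P$ is the empirical distribution of the $n$ pooled samples. The estimator and the loss are

$$
\hat\theta\in\operatorname*{arg\,max}_{\theta\in\Omega}\ \hat P\log P_\theta,
\qquad
D(\theta)\triangleq D(P_0\|P_\theta)=P_0\log\frac{P_0}{P_\theta}.
$$

Ties are broken arbitrarily. If no maximizer exists, $\hat\theta$ may be any point of $\Omega$. The generalization error is $\mathbb E\,D(\hat\theta)$.

The model and $\theta_0$ are fixed. The asymptotic regime of [1], introduced in its Section 4.1 and used throughout its proofs, is

$$
N_0\to\infty,\qquad N_i=O(N_0),\qquad r=O(N_0^{-1/2}). \tag{1}
$$

**Regularity conditions.** Write $g=\nabla\log P_\theta|_{\theta=\theta_0}$ and $H_\theta=-\nabla^2\log P_\theta$.

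- **(R1) Smoothness.** On a closed ball $B\subseteq\Omega$ centered at $\theta_0$, each $P_\theta(x)$ is positive and twice continuously differentiable in $\theta$. The Fisher information $J=P_0(gg^T)$ is finite and positive definite.
- **(R2) Identifiability.** If $\|P_\theta-P_0\|_1\to0$, then $\theta\to\theta_0$.
- **(R3) Domination** (automatic for finite $\mathcal X$). We have $\sum_xM(x)^2\bar P(x)<\infty$, where
$$
\bar P=\sup_{\theta\in B}P_\theta,\qquad
M=1+\sup_{\theta\in\Omega}\log\frac{P_\theta}{P_0}+\sup_{\theta\in B}\big(|\nabla\log P_\theta|+|H_\theta|\big).
$$
- **(R4) Bounded loss.** $\sup_{\theta\in\Omega}D(\theta)<\infty$.

Condition (R1) is the one listed in [1, Appendix C.2]. The others make precise the regularity that [1] invokes without listing, and Appendix D shows that the expansion can fail if any one of them is deleted. On a finite alphabet, (R2)–(R4) hold for every continuous, identifiable model with compact parameter space and common support. Compactness and common support are assumed explicitly in the sequel [2]. Proposition 3 replaces (R4) by a necessary and sufficient condition.

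We use two standard inequalities. **Pinsker's inequality** [16] states that $D(P\|P')\ge\frac12\|P-P'\|_1^2$. **Hoeffding's inequality** [17] states that an average $Y$ of $n$ independent $[0,1]$-valued variables satisfies $\Pr(|Y-\mathbb EY|>u)\le2e^{-2nu^2}$.

## 4 Theoretical Analysis

We first state the single-source result, where the optimal quantity has a closed form. We then state the general theorem, from which it follows.

### 4.1 Single-Source Transfer Learning

**Theorem 1** (proved in Appendix C.2). *Let $K=1$, assume (R1)–(R4) and (1), and put $t=(\theta_1-\theta_0)^TJ(\theta_1-\theta_0)/d$. Then*

$$
\mathbb E\,D(\hat\theta)=\frac d2\bigg(\underbrace{\frac1{N_0+n_1}}_{\text{variance}}+\underbrace{\frac{n_1^2}{(N_0+n_1)^2}\,t}_{\text{bias}}\bigg)+o\!\left(\frac1{N_0+n_1}\right).
$$

*Over real $n_1\in[0,N_1]$, the leading term is minimized at*

$$
n_1^*=\begin{cases}N_1,&N_0t\le\frac12,\\[2pt] \min\left(N_1,\dfrac{N_0}{2N_0t-1}\right),&N_0t>\frac12.\end{cases}
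$$

This contains Theorem 4 and Proposition 6 of [1]. Taking $n_1=0$ gives the target-only error $d/(2N_0)+o(1/N_0)$.

### 4.2 Multi-Source Transfer Learning

Let $\alpha=(n_1,\dots,n_K)^T/s$, with $\alpha=0$ if $s=0$, and let $\Theta=[\theta_1-\theta_0,\dots,\theta_K-\theta_0]$. Define

$$
t=\frac{\alpha^T\Theta^TJ\Theta\alpha}{d},\qquad
G=\frac d2\left(\frac1{N_0+s}+\frac{s^2}{(N_0+s)^2}\,t\right).
$$

**Theorem 2** (proved in Appendix C.1). *Assume (R1)–(R4). As $n\to\infty$ and $r\to0$,*

$$
\mathbb E\,D(\hat\theta)=G+o\!\left(\frac1n+r^2\right), \tag{2}
$$

*uniformly in the number of sources, their parameters and the sample sizes. In particular, in regime (1),*

$$
\mathbb E\,D(\hat\theta)=G+o\!\left(\frac1{N_0+s}\right).
$$

The last statement is Theorem 7 of [1]. Because the remainder is uniform, transfer quantities that minimize $G$ in regime (1) attain the smallest true error up to $o(1/N_0)$.

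The proof uses (R4) in only one line. Without it, the same argument gives the following.

**Proposition 3** (proved in Appendix C.3). *Assume only (R1)–(R3). Then (2) holds with $\min\{D(\hat\theta),1\}$ in place of $D(\hat\theta)$. Hence (2) itself holds if and only if*

$$
\mathbb E\,\big(D(\hat\theta)-1\big)^+=o\!\left(\frac1n+r^2\right). \tag{3}
$$

*On a finite alphabet, (3) holds whenever the largest value of $D(\hat\theta)$ over samples of size $n$ is at most $e^{o(n)}$.*

Discreteness is not essential either.

**Proposition 4** (proved in Appendix C.4). *Let the $P_\theta$ be densities with respect to a $\sigma$-finite measure $\mu$, read the sum in (R3) as an integral, and take $\hat\theta$ measurable. Suppose that $\Omega$ is closed and that each map $\theta\mapsto P_\theta(x)$ is continuous. If $\Omega$ is unbounded, suppose also that these maps vanish at infinity. Then Theorems 1 and 2 and Proposition 3 remain true.*

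## 5 Conclusion

The K-L error expansion of [1] is the variance-plus-squared-bias identity for the pooled score. A deterministic comparison carries this identity over to the MLE, and one tail bound disposes of the samples on which the comparison fails. Additional sources and dimensions require no additional argument.

## Appendix A. Notations

| Symbol | Description |
|---|---|
| $n_i$, $s$, $n$ | samples used from task $i$, from all sources, and in total |
| $r$ | largest distance from a source parameter to $\theta_0$ |
| $P_0$, $\hat P$ | target distribution and pooled empirical distribution |
| $g$, $J$ | score and Fisher information at $\theta_0$ |
| $H_\theta$ | negative Hessian of $\log P_\theta$ |
| $M$, $\bar P$ | envelopes in (R3) |
| $G$ | leading term of the expansion |
| $Z$, $Q$, $\Delta$ | pooled score, its quadratic form, and weighted distance from $\hat P$ to $P_0$ |

## Appendix B. Extended Related Work

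### B.1 Transfer Learning Theory

The proof in [1] has three stages. It reduces the K-L error to a mean squared error using Sanov's theorem and the Cauchy–Schwarz inequality. It locates the maximizer of the expected pooled log-likelihood with a Lagrange multiplier. It then proves a central limit theorem around that maximizer. Vector parameters and several sources are treated by analogy.

A complete version of that route needs three further arguments:

- The mixture produced by the Lagrange calculation need not belong to the model.
- The maximizer of the expected log-likelihood need not equal $\mathbb E\hat\theta$.
- Convergence in distribution does not by itself give convergence of second moments.

None of these questions arises in our proof.

### B.2 Likelihood Theory

The term $d/(2n)$ is classical and underlies Akaike's criterion [10]. Trade-offs between bias and variance at distance $n^{-1/2}$ are familiar from local misspecification [11]. Moments of the MLE are usually controlled through deviation bounds for the likelihood process [7, 8]; see [9] for recent concentration results. Those theories give much more than is needed here.

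On a finite alphabet, one could also derive Theorem 2 by combining Birch's linearization theorem [5] with Cramér's method for moments of bounded functions of sample means [4]. Our proof is a self-contained shortcut along those lines that also handles infinite alphabets. Its individual devices are known:

- Condition (R2) is the identifiability condition of Rao [6] and Birch [5].
- Comparing with the midpoint $(P_0+P_\theta)/2$ is standard in minimum contrast estimation [12].
- The truncation in Lemma 6 is of the kind used for rates in the law of large numbers [13].
- Truncated K-L loss appears in Hartigan [14].

What we contribute is their arrangement into the single pointwise inequality (8).

## Appendix C. Proofs

### C.1 Proof of Theorem 2

Define

$$
Z=\hat Pg,\qquad Q=\tfrac12Z^TJ^{-1}Z,\qquad \Delta=\sum_xM(x)\,|\hat P(x)-P_0(x)|.
$$

By the definition of $\Delta$,

$$
|\hat Pf-P_0f|\le\Delta\quad\text{whenever }|f|\le M. \tag{4}
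$$

We first record the usual identities for Fisher information. On $B$ we have $|\nabla P_\theta|\le M\bar P$ and $|\nabla^2P_\theta|\le2M^2\bar P$, so (R3) lets us differentiate and take limits termwise. Differentiating $\sum_xP_\theta(x)=1$ once and twice gives $P_0g=0$ and $P_0H_{\theta_0}=J$. Hence $\nabla D(\theta_0)=0$, and $\nabla^2D(\theta)=P_0H_\theta\to J$ as $\theta\to\theta_0$. The map $\theta\mapsto P_\theta g$ has derivative $P_0(gg^T)=J$ at $\theta_0$. Thus, as $h\to0$,

$$
D(\theta_0+h)=\tfrac12h^TJh+o(|h|^2), \tag{5}
$$

$$
P_{\theta_0+h}\,g=Jh+o(|h|),\qquad \operatorname{Cov}_{\theta_0+h}(g)=J+o(1). \tag{6}
$$

Also $|Z|\le\Delta$, by (4) and $P_0g=0$.

The first lemma is deterministic.

**Lemma 5.** *For every $\varepsilon>0$ there is $\delta>0$ such that every sample with $\Delta\le\delta$, of any size, satisfies $|D(\hat\theta)-Q|\le\varepsilon Q$.*

*Proof.* All limits are taken as $\Delta\to0$ and are uniform over samples. Put

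$$
m_\theta=\log\frac{P_0+P_\theta}{2P_0}.
$$

This lies between $-\log2$ and $\max\{0,\log(P_\theta/P_0)\}$, so $|m_\theta|\le M$. By concavity, $m_\theta\ge\frac12\log(P_\theta/P_0)$. Hence $\hat Pm_\theta\ge0$ for every $\theta$ whose likelihood is at least that of $\theta_0$. For such $\theta$, Pinsker's inequality and (4) give

$$
\tfrac18\|P_\theta-P_0\|_1^2\le-P_0m_\theta\le\hat Pm_\theta-P_0m_\theta\le\Delta.
$$

By (R2), all such $\theta$ tend to $\theta_0$. So for small $\Delta$ the maximum over the compact ball $B$ is global, every maximizer is interior to $B$, and $h\triangleq\hat\theta-\theta_0\to0$.

The gradient of $\hat P\log P_\theta$ equals $Z$ at $\theta_0$ and vanishes at $\hat\theta$. Therefore

$$
Z=\left(\int_0^1\hat PH_{\theta_0+uh}\,du\right)h=\big(J+o(1)\big)h,
$$

because $|\hat PH_\theta-P_0H_\theta|\le\Delta$ and $P_0H_\theta\to J$. Thus $h=J^{-1}Z+o(|Z|)$, and (5) gives $D(\hat\theta)=Q+o(|Z|^2)$. Finally, $|Z|^2\le2|J|\,Q$. ∎

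The second lemma shows that the remaining samples contribute little.

**Lemma 6.** *For every $\delta>0$, we have $\mathbb E\big[\Delta^2\mathbf 1\{\Delta>\delta\}\big]=o(1/n)$ as $n\to\infty$ and $r\to0$.*

*Proof.* For a finite set $F\subseteq\mathcal X$, let

$$
U=\sum_{x\in F}M(x)\,|\hat P(x)-P_0(x)|.
$$

This is bounded by a constant. Each $\hat P(x)$ is an average of $n$ independent indicators, and its mean tends to $P_0(x)$ as $r\to0$. By Hoeffding's inequality, $\Pr(U>\delta/4)$ is exponentially small in $n$ once $r$ is small. If $\mathcal X$ is finite, take $F=\mathcal X$, and the proof is complete.

Otherwise, fix $0<\tau\le\delta/4$. By (R3), choose $F$ so that $R=M\mathbf 1_{\mathcal X\setminus F}$ satisfies $P_\theta R^2\le\tau^2$, and hence $P_\theta R\le\tau$, for all $\theta\in B$. Put $V=|\hat PR-\mathbb E\hat PR|$. Independence gives $\mathbb EV^2\le\tau^2/n$, and

$$
\Delta\le U+\hat PR+P_0R\le U+V+2\tau.
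$$

If $\Delta>\delta$, then $2\tau\le\Delta/2$, so $\Delta\le4\max(U,V)$. Consequently,

$$
\Delta^2\mathbf 1\{\Delta>\delta\}\le16\,U^2\mathbf 1\{U>\delta/4\}+16\,V^2.
$$

It follows that $\limsup n\,\mathbb E[\Delta^2\mathbf 1\{\Delta>\delta\}]\le16\tau^2$. Let $\tau\to0$. ∎

*Proof of Theorem 2.* Put

$$
b=\sum_{i=1}^K\frac{n_i}n(\theta_i-\theta_0)=\frac sn\Theta\alpha,
$$

so that $|b|\le r$. Since $Z$ is an average of independent vectors, (6) gives

$$
\mathbb EZ=\sum_{i=0}^K\frac{n_i}nP_{\theta_i}g=Jb+o(r),\qquad
\operatorname{Cov}Z=\sum_{i=0}^K\frac{n_i}{n^2}\operatorname{Cov}_{\theta_i}(g)=\frac{J+o(1)}n.
$$

Therefore

$$
\mathbb EQ=\tfrac12\operatorname{tr}\big(J^{-1}\operatorname{Cov}Z\big)+\tfrac12(\mathbb EZ)^TJ^{-1}\mathbb EZ
=\underbrace{\frac d{2n}+\frac12b^TJb}_{=\,G}+o\!\left(\frac1n+r^2\right). \tag{7}
$$

Fix $\varepsilon>0$ and take $\delta$ from Lemma 5. With $C=\delta^{-2}\sup_\Omega D+|J^{-1}|$, every sample satisfies

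$$
\boxed{\,|D(\hat\theta)-Q|\le\varepsilon Q+C\Delta^2\mathbf 1\{\Delta>\delta\}.\,} \tag{8}
$$

For $\Delta\le\delta$ this is Lemma 5. For $\Delta>\delta$ it follows from (R4) and $Q\le|J^{-1}|\Delta^2$.

Taking expectations and applying Lemma 6 gives

$$
|\mathbb E\,D(\hat\theta)-\mathbb EQ|\le\varepsilon\,\mathbb EQ+o(1/n).
$$

Since $\mathbb EQ=O(1/n+r^2)$ and $\varepsilon$ is arbitrary, (7) yields (2). Every error bound depends on the sampling scheme only through $n$ and $r$, which gives uniformity. In regime (1) we have $n=O(N_0)$, so $r^2=O(1/n)$. ∎

### C.2 Proof of Theorem 1

The expansion is Theorem 2 with $K=1$. The derivative of its leading term with respect to $n_1$ is

$$
\frac d2\cdot\frac{(2N_0t-1)n_1-N_0}{(N_0+n_1)^3}.
$$

If $N_0t\le\frac12$, this is negative for all $n_1\ge0$. Otherwise it changes sign once, from negative to positive, at $N_0/(2N_0t-1)$. ∎

### C.3 Proof of Proposition 3

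Lemmas 5 and 6 and equation (7) do not use (R4). On $\{\Delta\le\delta\}$ we have $D(\hat\theta)\le(1+\varepsilon)|J^{-1}|\delta^2$, which is at most $1$ after decreasing $\delta$. Then (8) holds for $\min\{D(\hat\theta),1\}$ with $C=\delta^{-2}+|J^{-1}|$, and the first claim follows as before.

The identity $D=\min\{D,1\}+(D-1)^+$ gives the equivalence. Moreover,

$$
(D(\hat\theta)-1)^+\le D(\hat\theta)\,\mathbf 1\{\Delta>\delta\}.
$$

On a finite alphabet, the proof of Lemma 6 shows that $\Pr(\Delta>\delta)$ is exponentially small, which gives the last claim. ∎

By Lemma 6, the last display also proves (3) on any alphabet whenever $D(\hat\theta)\le C'(1+\Delta^2)$ for a constant $C'$.

### C.4 Proof of Proposition 4

Let $\Omega^*$ be $\Omega$ if it is compact, and its one-point compactification otherwise. Each map $\theta\mapsto m_\theta(x)$ extends continuously to $\Omega^*$. Hence

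$$
\Phi(x)=\big(g(x),\ \theta\mapsto m_\theta(x),\ \theta\mapsto H_\theta(x)\big)
$$

takes values in the separable Banach space $\mathbb R^d\times C(\Omega^*)\times C(B;\mathbb R^{d\times d})$, equipped with the maximum norm. The map $\Phi$ is measurable because its point evaluations are, and $\|\Phi\|\le M$.

Redefine $\Delta=\|\hat P\Phi-P_0\Phi\|$. Then the bound in (4) holds for $f=g$, $m_\theta$ and $H_\theta$, the only functions to which it was applied.

It remains to check Lemma 6. By (R3) and the density of simple functions in $L^2(\bar P\,d\mu)$, there is a finite sum $\Psi=\sum_kv_k\mathbf 1_{A_k}$ such that $R=\|\Phi-\Psi\|$ satisfies $\int R^2\bar P\,d\mu\le\tau^2$. Put

$$
U=\sum_k\|v_k\|\,|\hat P(A_k)-P_0(A_k)|.
$$

Again $\Delta\le U+\hat PR+P_0R$, and $P_\theta(A_k)\to P_0(A_k)$ as $\theta\to\theta_0$ by dominated convergence. The proof of Lemma 6 now applies with this $U$ and $R$. Nothing else changes. ∎

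For example, this covers the model $\mathcal N(\theta,I)$ with $\Omega=\mathbb R^d$. There (R4) fails, but (3) holds because $D(\hat\theta)=\frac12|Z|^2\le\Delta^2$.

## Appendix D. A Discussion of the Limitations

As in [1], the dimension is fixed and the sources approach the target. The following examples show that the expansion is false without restrictions of the kind we impose. They play no part in the proofs. The first three use no source samples.

- **Bounded loss.** Take the Bernoulli model on $\Omega=[0,1]$ with $\theta_0=\frac12$. Conditions (R1)–(R3) hold, and the MLE is asymptotically normal. However, $\hat\theta=0$ with probability $2^{-n}$, so $\mathbb E\,D(\hat\theta)=\infty$ for every $n$. Thus the conditions listed in [1] do not suffice on their own.

- **Identifiability.** Let $P_0$ be uniform on three letters, and let $T$ be the set of distributions with all entries at least $\frac16$. Let $[-1,1]$ affinely parametrize a segment of $T$ centered at $P_0$, and let the parameters $2,3,\dots$ enumerate the rational points of $T$. This model has $d=1$ and satisfies every condition except (R2).

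  Outside an event of exponentially small probability, the fitted distribution is $\hat P$, exactly as in the two-dimensional model $T$. By Theorem 2 applied to $T$, the error is $1/n+o(1/n)$, while $G=1/(2n)$.

- **Domination.** This example is in the spirit of [15]. Fix $1<a<2$ and split $\mathbb N$ into blocks of sizes $2^j$, $j\ge1$. Let $q$ spread mass proportional to $j^{-1-a}$ evenly over block $j$. Take $P_\theta=\mathrm{Bernoulli}(\theta)\otimes q$ for $\theta\in[\frac14,\frac34]$, with $\theta_0=\frac12$. For each letter $x$, add an integer parameter with distribution $\frac12(P_0+\mathbf 1_{\{x\}})$.

  Each added distribution is at $\ell^1$ distance at least $\frac12$ from $P_0$ and has loss in $[\frac18,\log2]$. So (R1), (R2) and (R4) hold. The function $W=\log(1/P_0)$ satisfies $P_0(W>u)\asymp u^{-a}$, and $M\le W+O(1)$. So (R3) holds with any exponent below $a$ in place of $2$.

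  With probability of order $n^{1-a}$, some observation $x$ has $W(x)>n\log3$. The corresponding added distribution then has likelihood ratio against $P_0$ at least $2^{-n}e^{W(x)}>(3/2)^n$, which beats every $\theta\in[\frac14,\frac34]$. The error is therefore at least of order $n^{1-a}\gg1/n$. Since $a$ may be arbitrarily close to $2$, the exponent in (R3) cannot be lowered.

- **Nearby sources.** Take the Bernoulli model on $[\frac18,\frac78]$ with $\theta_0=\frac12$, a fixed source $\theta_1=\frac34$, and $n_1=N_0$. Then $\hat\theta\to\frac58$, so the error tends to $\frac12\log\frac{16}{15}$, whereas $G$ tends to the different value $\frac1{32}$. The closeness assumption in (1) must therefore be read as part of [1, Theorem 7].
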